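\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\cK}{\mathcal K}
\newcommand{\p}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\bp}{\mathbf p}
\newcommand{\bP}{\mathbf P}
\newcommand{\bX}{\mathbf X}
\newcommand{\bz}{\mathbf z}
\newcommand{\fD}{\mathfrak D}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\BH}{\mathrm{BH}}
\newcommand{\gBH}{\mathrm{gBH}}
\newcommand{\MABH}{\mathrm{MABH}}
\newcommand{\PP}{\mathrm{PP}^{+}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{An Admissible Version of the Benjamini--Hochberg Procedure under Positive Regression Dependence}
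\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Benjamini--Hochberg (BH) procedure controls the false discovery rate (FDR) under positive regression dependence (PRDS), and it has been uniformly improved several times in that setting. We give a closed-form procedure that cannot be improved. For $K$ p-values in $(0,1]$, run BH at level $\alpha K/(K-1)$, and keep its $r$ rejections only if the smallest p-value is at most $1-K^{-1/r}$ times the rejection threshold. For every $K\ge2$ and $0<\alpha\le1-1/K$, this rule controls the FDR at level $\alpha$ under PRDS, and it is admissible among all procedures with that guarantee. The rule is symmetric and monotone. It does not contain BH at every input, but it does so with probability at least $1-1/K$ for independent p-values with concave distribution functions. For iid p-values with a decreasing log-convex density, its expected number of discoveries is at least that of BH. We also show that, for $\alpha<1-1/K$, the minimally adaptive BH procedure is admissible under PRDS if and only if $K=2$.\bigskip

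\noindent\textbf{Keywords:} Multiple testing, admissibility, BH procedure, PRDS, e-values
\end{abstract}

\section{Introduction}

The standard setting for false discovery rate (FDR) control has $K$ p-values that are positively regression dependent on the subset of true nulls (PRDS). This is the condition under which \citet{BY01} proved the validity of the procedure of \citet{BH95}, abbreviated as BH. A basic question in this setting is whether a given procedure is admissible, meaning that no other valid procedure always makes the same rejections and sometimes makes more.

BH is not admissible. Its FDR is at most $\pi_0\alpha$, where $\pi_0$ is the proportion of true nulls, and the unused part of the level can be spent. \citet{SG17} did this with the minimally adaptive BH procedure, which runs BH at level $\alpha K/(K-1)$ once the test of \citet{S86} has rejected the global null. Using the e-closure principle of \citet{XSF25}, \citet{Goe26} obtained closed BH, whose gain can be appreciable: on one of his data sets it makes $1412$ discoveries where BH makes $1340$. \citet{R26} gave a different family of improvements, the anchored BH procedures, and noted that his results do not imply their admissibility. \citet{IWR26} found uniform improvements of adaptive BH procedures. These works leave open where the process of improvement can stop.

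For arbitrarily dependent e-values, this was settled by \citet{SW26}. They proved that weighted-mean closed eBH procedures form a complete class, and that many explicit members of the class are admissible. They left p-value procedures such as BH as a problem likely to need other techniques. Their method is to build a distribution under which the level is exactly exhausted, and to put a little mass on the input at which a competitor rejects more. Under PRDS, the distribution must also be stochastically monotone in every null coordinate. Mass can then no longer be placed freely, and the procedure has to be designed so that enough exhausting distributions exist.

In this paper we construct such a procedure. Let $p_{(1)}\le\dots\le p_{(K)}$ be the ordered p-values, and let $r$ be the largest $k$ with $p_{(k)}\le\alpha k/(K-1)$. The \emph{gated BH procedure} rejects the $r$ hypotheses with the smallest p-values if
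\begin{equation}\label{eq:intro}
p_{(1)}\le\frac{\alpha r}{K-1}\bigl(1-K^{-1/r}\bigr),
\end{equation}
and it rejects nothing otherwise, or if there is no such $k$. For all $K\ge2$ and $0<\alpha\le1-1/K$, it is valid and admissible under PRDS. We know of no earlier FDR procedure that has been proved admissible under PRDS for general $K$.

The idea of placing a global test in front of BH at level $\alpha K/(K-1)$ is due to \citet{SG17}. Our gate \eqref{eq:intro} differs from theirs. It is a test of the type of \citet{S67}, at level $1-1/K$, applied to the selected p-values after dividing them by the selection threshold. This choice is what makes the procedure admissible, and its validity needs a new inequality.

Other notions of optimality have been studied. \citet{GHS21} treated admissibility for tail bounds on the false discovery proportion. \citet{CS05} and \citet{GC26} considered admissibility under vector losses in Gaussian models, without an FDR constraint. \citet{RHPA22} maximized power against specified alternatives by solving optimization problems. Our comparison is made input by input, against every procedure that is valid under PRDS.

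\subsection{Contributions}

Our results concern p-values in $(0,1]$, with $K\ge2$ and $0<\alpha\le1-1/K$. They fall into three groups.

\begin{enumerate}
\item \textbf{On validity.} The gated BH procedure controls the FDR under PRDS (Theorem~\ref{thm:valid}). The proof writes the indicator of making any rejection exactly as $\alpha$ times a mean of $K$ e-values. Each e-value is a density chosen using the other p-values (Lemmas~\ref{lem:kernel}--\ref{lem:monotone}).

\item \textbf{On admissibility.}
\begin{enumerate}
\item The gated BH procedure is admissible under PRDS (Theorem~\ref{thm:admissible}). Competitors need not be symmetric or monotone, and they need only reject at least as many hypotheses. The result also holds almost everywhere against competitors that are valid only for PRDS distributions with a density and uniform nulls.
\item For $\alpha<1-1/K$, minimally adaptive BH is admissible if and only if $K=2$. At these levels and for $K\ge3$, no procedure lying between BH at level $\alpha$ and BH at level $\alpha K/(K-1)$ is admissible (Proposition~\ref{prop:mabh}).
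\end{enumerate}

\item \textbf{On power.} The gate can remove discoveries of BH, and Theorem~\ref{thm:power} bounds this effect for independent p-values. If their distribution functions are concave, it has probability at most $1/K$. If they are iid with a decreasing log-convex density, gated BH makes at least as many discoveries as BH in expectation. In two-groups models with a positive decreasing alternative density and marginal density above $1/\alpha$ near zero, it makes more true discoveries than BH in expectation for all large $K$.
\end{enumerate}

\section{P-testing procedures and their dominance}\label{sec:setting}

Let $\cK=\{1,\dots,K\}$ with $K\ge2$. A \emph{procedure} is a measurable map $\fD:(0,1]^K\to2^{\cK}$; these are the point procedures of \citet{SW26}. Vectors are ordered coordinatewise. We call $\fD$ \emph{monotone} if $\bp\le\bp'$ implies $\fD(\bp)\supseteq\fD(\bp')$. We write $\bp_{-i}$ for $\bp$ with coordinate $i$ removed.

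\begin{definition}
A \emph{PRDS configuration} is a random vector $\bP$ in $(0,1]^K$ together with a set $N\subseteq\cK$ of true nulls such that, for each $i\in N$,
\begin{enumerate}[(i)]
\item $\p(P_i\le t)\le t$ for all $t\in[0,1]$;
\item for every increasing Borel set $G$, the function $x\mapsto\p(\bP\in G\mid P_i=x)$ has a nondecreasing version.
\end{enumerate}
The configuration is \emph{regular} if, in addition, $\bP$ has a Lebesgue density and $P_i$ is uniform for each $i\in N$.
\end{definition}

Put $\FDP_N(R)=|N\cap R|/(|R|\vee1)$. The FDR of $\fD$ is $\E[\FDP_N(\fD(\bP))]$. Let $\PP_\alpha$ be the class of procedures whose FDR is at most $\alpha$ in every PRDS configuration.

\begin{definition}
A procedure $\fD'$ \emph{dominates} $\fD$, written $\fD\subseteq\fD'$, if $\fD(\bp)\subseteq\fD'(\bp)$ for all $\bp$. A procedure is \emph{admissible} if it belongs to $\PP_\alpha$ and no other member of $\PP_\alpha$ dominates it.
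\end{definition}

We leave exact zeros out of the domain because a zero identifies a false null with certainty. This convention has no effect on the almost-everywhere form of our main theorem.

The procedure $\BH_\alpha$ rejects $\{i:p_i\le\alpha b/K\}$, where $b$ is the largest $k$ with $p_{(k)}\le\alpha k/K$, and $b=0$ if there is no such $k$. This set has exactly $b$ elements.

\section{The gated BH procedure}\label{sec:gbh}

\subsection{Definition and basic properties}

From now on, $0<\alpha\le1-1/K$. For real $r\ge1$, set
\begin{equation}\label{eq:constants}
a=\frac{\alpha}{K-1},\qquad \beta=Ka\le1,\qquad \tau_r=ar,\qquad c_r=\tau_r\bigl(1-K^{-1/r}\bigr).
\end{equation}
Since $c_r=a\int_0^{\log K}e^{-s/r}\,\mathrm ds$, the function $r\mapsto c_r$ is increasing, with $c_1=\alpha/K$ and $c_r<a\log K$. Write $B=\BH_\beta$ and $r(\bp)=|B(\bp)|$. The critical values of $B$ are $\tau_1,\dots,\tau_K$.

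\begin{definition}
The \emph{gated BH procedure} at level $\alpha$ is
$$
\gBH_\alpha(\bp)=
\begin{cases}
B(\bp),& r(\bp)\ge1\text{ and }p_{(1)}\le c_{r(\bp)},\\
\varnothing,&\text{otherwise.}
\end{cases}
$$
\end{definition}

The procedure is symmetric and needs only one sort. Because $c_r$ increases in $r$, it is monotone, and its rejection set grows with $\alpha$. It contains $\BH_\alpha$ whenever the Bonferroni test rejects. For $K=1000$ and $\alpha=0.05$, we have $\beta\approx0.05005$, and $c_1$, $c_{10}$ and $c_{100}$ are about $0.00005$, $0.00025$ and $0.00033$.

We will use a standard property of step-up procedures. For a nonempty $S\subseteq\cK$, let $\bp^{S\to0}$ be $\bp$ with the coordinates in $S$ replaced by $0$, and apply $B$ to it by the same formula. With $k=r(\bp^{S\to0})$,
\begin{equation}\label{eq:loo}
S\subseteq B(\bp)\iff\max_{i\in S}p_i\le\tau_k,
\quad\text{and in this case } B(\bp)=B(\bp^{S\to0}).
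\end{equation}
Indeed, $r(\bp)\le k$, which gives the forward implication. Conversely, if $\max_{i\in S}p_i\le\tau_k$, then the same $k$ coordinates of the two vectors are at most $\tau_k$, so $r(\bp)=k$.

We write $r_i=r(\bp^{\{i\}\to0})\ge1$, which is a nonincreasing function of $\bp_{-i}$. By \eqref{eq:loo},
\begin{equation}\label{eq:bh-evalue}
\frac{\ind\{i\in B(\bp)\}}{r(\bp)\vee1}=a\,\frac{\ind\{p_i\le\tau_{r_i}\}}{\tau_{r_i}}.
\end{equation}

\subsection{FDR control}

\begin{theorem}\label{thm:valid}
Let $K\ge2$ and $0<\alpha\le1-1/K$. In every PRDS configuration, the FDR of $\gBH_\alpha$ is at most $\alpha\min\{1,|N|/(K-1)\}$. If all the p-values are independent and uniform, then $\p(\gBH_\alpha(\bP)\ne\varnothing)=\alpha$.
\end{theorem}

The difficulty lies in the global null, where $B$ alone can have FDR $\beta>\alpha$. We prepare three lemmas. The first shows that a decreasing density evaluated at a null p-value is an e-value even when the density depends on the other p-values, provided its distribution function is monotone in them. For uniform densities, this is the telescoping argument of \citet{BY01}; see also \citet{BR08}. \citet{R26} used fixed mixtures of such uniform densities. We need mixing weights that depend on the data.

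\begin{lemma}\label{lem:kernel}
Let $0=t_0<\dots<t_M=1$. For $\bz\in(0,1]^{K-1}$, let $v(\cdot\,;\bz)$ be chosen measurably from a finite list of nonincreasing probability densities on $(0,1]$ that are constant on each $(t_{m-1},t_m]$. Suppose that $V(x;\bz)=\int_0^xv(s;\bz)\,\mathrm ds$ is nondecreasing in $\bz$ for every $x$. Then
$$\E[v(P_i;\bP_{-i})]\le1$$
for every PRDS configuration and every $i\in N$. Equality holds if $P_i$ is uniform and independent of $\bP_{-i}$.
\end{lemma}

\begin{proof}
Let $F$ be the distribution function of $P_i$, let $\eta$ be an independent uniform variable, and put $U=F(P_i-)+\eta\{F(P_i)-F(P_i-)\}$. Then $U$ is uniform, $U\le F(P_i)\le P_i$, and $P_i$ is almost surely a nondecreasing function of $U$. Given $P_i$, the variable $U$ is independent of $\mathbf Z=\bP_{-i}$. Hence $\E[V(t;\mathbf Z)\mid U=s]$ is nondecreasing in $s$ for each $t$.

Write $\E_m$ for expectation conditional on $U\in(t_{m-1},t_m]$. Since $v$ is nonincreasing in its first argument,
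\begin{align*}
\E[v(P_i;\mathbf Z)]\le\E[v(U;\mathbf Z)]
&=\sum_{m=1}^M\E_m\bigl[V(t_m;\mathbf Z)-V(t_{m-1};\mathbf Z)\bigr]\\
&=1+\sum_{m=1}^{M-1}\bigl(\E_m[V(t_m;\mathbf Z)]-\E_{m+1}[V(t_m;\mathbf Z)]\bigr)\le1.
\end{align*}
The last assertion follows by conditioning on $\mathbf Z$.
\end{proof}

We now define the densities that represent the gate. For real $r\ge1$, integer $\ell\ge0$ and $y\in[1/K,1]$, let
$$
\kappa_r=K^{1/r}-1,\qquad
\rho_r(y)=\frac{y^{-1/r}-1}{\kappa_r},\qquad
w_{r,\ell}=\frac{K}{K-1}\int_{1/K}^1\rho_r(y)^\ell\,\mathrm dy.
$$
The function $\rho_r$ decreases from $1$ to $0$. Thus $w_{r,\ell}\in[0,1]$ is nonincreasing in $\ell$, and $w_{r,0}=1$. By \eqref{eq:constants},
\begin{equation}\label{eq:kappa}
\frac1{c_r}-\frac1{\tau_r}=\frac1{\kappa_r\tau_r}.
\end{equation}
For $1\le r\le K$, define a density on $(0,1]$ and its distribution function by
\begin{align*}
v_{r,\ell}(x)&=(1-w_{r,\ell})\frac{\ind\{x\le\tau_r\}}{\tau_r}+w_{r,\ell}\frac{\ind\{x\le c_r\}}{c_r},\\
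V_{r,\ell}(x)&=(1-w_{r,\ell})\min\{x/\tau_r,1\}+w_{r,\ell}\min\{x/c_r,1\}.
\end{align*}
Finally, let $\ell_i=|\{k\ne i:p_k\le c_{r_i}\}|$. Like $r_i$, this is a nonincreasing function of $\bp_{-i}$.

\begin{lemma}\label{lem:identity}
For every $\bp\in(0,1]^K$,
\begin{equation}\label{eq:identity}
\ind\{\gBH_\alpha(\bp)\ne\varnothing\}=\frac\alpha K\sum_{i=1}^Kv_{r_i,\ell_i}(p_i).
\end{equation}
\end{lemma}

\begin{proof}
Put $r=r(\bp)$. By \eqref{eq:loo}, the terms with $i\notin B(\bp)$ vanish, and $r_i=r$ for $i\in B(\bp)$. In particular, both sides are zero if $r=0$.

Suppose that $r\ge1$, and let $L=|\{i:p_i\le c_r\}|$. These $L$ indices have $\ell_i=L-1$. The other $r-L$ members of $B(\bp)$ have $\ell_i=L$. Using \eqref{eq:kappa} and $\alpha/(K\tau_r)=(1-1/K)/r$, the right-hand side of \eqref{eq:identity} equals
\begin{equation}\label{eq:sum}
\Bigl(1-\frac1K\Bigr)\left\{1+\frac{L}{r\kappa_r}w_{r,L-1}-\Bigl(1-\frac Lr\Bigr)w_{r,L}\right\}.
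\end{equation}
Here and below, a term with the factor $L$ is omitted when $L=0$. Since $y\rho_r'(y)=-\{\rho_r(y)+1/\kappa_r\}/r$,
$$
\frac{\mathrm d}{\mathrm dy}\bigl\{y\rho_r(y)^L\bigr\}
=\Bigl(1-\frac Lr\Bigr)\rho_r(y)^L-\frac{L}{r\kappa_r}\rho_r(y)^{L-1}.
$$
The integral of the left-hand side over $[1/K,1]$ is $\ind\{L=0\}-1/K$. Therefore \eqref{eq:sum} equals $1-1/K-(\ind\{L=0\}-1/K)=\ind\{L\ge1\}$, as required.
\end{proof}

\begin{lemma}\label{lem:monotone}
For every $x\in(0,1]$, the value $V_{r,\ell}(x)$ is nonincreasing in $\ell$ and in $r\in[1,K]$.
\end{lemma}

\begin{proof}
Monotonicity in $\ell$ holds because $c_r<\tau_r$ and $w_{r,\ell}$ is nonincreasing in $\ell$. As $r$ grows, both $c_r$ and $\tau_r$ increase, but weight may move to the smaller of the two. We show that this transfer is slow enough.

Step 1: We prove that
\begin{equation}\label{eq:slow}
\partial_rw_{r,\ell}\le\frac{\kappa_r}{r}(1-w_{r,\ell}).
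\end{equation}
Both sides are zero for $\ell=0$, so let $\ell\ge1$. Fix $y\in(1/K,1)$ and write $\rho=\rho_r(y)$, $s=\log(Ky)/r$ and $t=(\log K)/r$. Then $1-\rho=(1-e^{-s})/(1-e^{-t})$. The inequalities $s\le e^s-1$ and $e^t-1\le te^t$ give
$$
r\,\partial_r\log(1-\rho)=-\frac{s}{e^s-1}+\frac{t}{e^t-1}\ge-1+e^{-t}\ge-(e^t-1)=-\kappa_r.
$$
Hence $\partial_r\rho\le(\kappa_r/r)(1-\rho)$, and
$$
\partial_r\rho^\ell\le\frac{\kappa_r}{r}\,\ell\rho^{\ell-1}(1-\rho)\le\frac{\kappa_r}{r}(1-\rho^\ell).
$$
As $\rho_r(y)$ is smooth on $[1,K]\times[1/K,1]$, averaging over $y$ proves \eqref{eq:slow}.

Step 2: The function $r\mapsto V_{r,\ell}(x)$ is Lipschitz, and it equals $1$ while $\tau_r\le x$. The term $\min\{x/c_r,1\}$ is nonincreasing in $r$. Thus, for almost every $r$ with $\tau_r>x$,
$$
\partial_rV_{r,\ell}(x)\le(\partial_rw_{r,\ell})\left(\min\Bigl\{\frac x{c_r},1\Bigr\}-\frac x{\tau_r}\right)-(1-w_{r,\ell})\frac{x}{r\tau_r}.
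$$
By \eqref{eq:kappa}, the expression in large parentheses lies between $0$ and $x/(\kappa_r\tau_r)$. By \eqref{eq:slow}, the right-hand side is therefore at most zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:valid}]
The density $\ind\{x\le\tau_{r_i}\}/\tau_{r_i}$ satisfies the conditions of Lemma~\ref{lem:kernel}. Summing \eqref{eq:bh-evalue} over $i\in N$ gives the bound $|N|a$ of \citet{BY01} on the FDR of $B$. The same bound holds for $\gBH_\alpha$, whose output is either $B(\bp)$ or $\varnothing$. This covers every $N\ne\cK$.

Let $N=\cK$, so that the FDR is the probability of a nonempty output. Since $r_i$ and $\ell_i$ are nonincreasing in $\bp_{-i}$, Lemma~\ref{lem:monotone} shows that $V_{r_i,\ell_i}(x)$ is nondecreasing in $\bp_{-i}$. By Lemma~\ref{lem:kernel}, each summand $v_{r_i,\ell_i}(P_i)$ in \eqref{eq:identity} has expectation at most one, with equality for independent uniform p-values. Taking expectations in \eqref{eq:identity} completes the proof.
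\end{proof}

\section{Admissibility under PRDS}\label{sec:adm}

\subsection{Admissibility of gated BH}

The following theorem is our main result.

\begin{theorem}\label{thm:admissible}
Let $K\ge2$ and $0<\alpha\le1-1/K$.
\begin{enumerate}[(i)]
\item If $\fD\in\PP_\alpha$ and $|\fD(\bp)|\ge|\gBH_\alpha(\bp)|$ for all $\bp\in(0,1]^K$, then equality holds for all such $\bp$. In particular, $\gBH_\alpha$ is admissible.
\item If $\fD$ has FDR at most $\alpha$ in every regular PRDS configuration, and $|\fD|\ge|\gBH_\alpha|$ Lebesgue-almost everywhere, then equality holds almost everywhere.
\end{enumerate}
\end{theorem}

We first explain the idea. Under the global null, any additional rejection region increases the FDR. With exactly one false null, a set of size $k\ge1$ has false discovery proportion at least $1-1/k$, which is strictly increasing in $k$. It is therefore enough to exhaust the level with at most one false null, by a distribution that reaches the input in question. The gate makes this possible because one p-value can hold it open wherever the other selected p-values lie below the threshold.

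The points $\tau_k$, $c_k$ and $\alpha k/K$, for $k\in\cK$, cut $(0,1]$ into finitely many left-open, right-closed intervals, which we call \emph{bins}. The first bin is $(0,c_1]$. A \emph{cell} is a product $Q=Q_1\times\dots\times Q_K$ of bins. The procedures $\BH_\alpha$, $B$ and $\gBH_\alpha$ are constant on cells. For integers $k\ge0$, put
$$
\psi_N(k)=
\begin{cases}
\ind\{k\ge1\},&|N|=K,\\
1-1/(k\vee1),&|N|=K-1.
\end{cases}
$$
In both cases $\psi_N$ is nondecreasing, and $\FDP_N(R)\ge\psi_N(|R|)$ for every $R\subseteq\cK$.

\begin{definition}
Let $\fD_0$ be a procedure that is constant on cells, and let $r$ be its number of rejections on a cell $Q$. We call $Q$ \emph{saturated} for $\fD_0$ if $r=K$, or if there is a regular PRDS configuration $(\bX,N)$ with $|N|\ge K-1$ such that the density of $\bX$ is positive on $Q$,
$$
\E[\psi_N(|\fD_0(\bX)|)]=\alpha,\qquad\text{and}\qquad\psi_N(r+1)>\psi_N(r).
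$$
\end{definition}

The next lemma adapts to PRDS the device, used by \citet{SW26}, of placing mass at an improved input.

\begin{lemma}\label{lem:saturated}
Let $Q$ be saturated for $\fD_0$.
\begin{enumerate}[(i)]
\item If $\fD\in\PP_\alpha$ and $|\fD|\ge|\fD_0|$ everywhere, then $|\fD|=|\fD_0|$ on $Q$.
\item If $\fD$ has FDR at most $\alpha$ in every regular PRDS configuration, and $|\fD|\ge|\fD_0|$ almost everywhere, then $|\fD|=|\fD_0|$ almost everywhere on $Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $r<K$. For (ii), strict inequality on a subset of $Q$ of positive measure would give
\begin{equation}\label{eq:excess}
\E[\FDP_N(\fD(\bX))]\ge\E[\psi_N(|\fD(\bX)|)]>\E[\psi_N(|\fD_0(\bX)|)]=\alpha.
\end{equation}

For (i), suppose that $|\fD(\bp)|>r$ for some $\bp\in Q$. Let $q_i$ be the left endpoint of $Q_i$. Define $\varphi_i(x)=p_i$ for $x\in(q_i,p_i]$, and $\varphi_i(x)=x$ otherwise. This map is nondecreasing, satisfies $\varphi_i(x)\ge x$, and sends each bin into itself.

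Put $P_i=\varphi_i(X_i)$. Then $\p(P_i\le t)\le t$ for $i\in N$. For an increasing set $G$, the event $\{\bP\in G\}$ is increasing in $\bX$, so its conditional probability given $X_i$ is nondecreasing when $i\in N$. Conditioning on $P_i$ instead replaces this function by its average on the interval $(q_i,p_i]$, which preserves monotonicity. Thus $(\bP,N)$ is a PRDS configuration. Moreover, $\fD_0(\bP)=\fD_0(\bX)$ and $\p(\bP=\bp)>0$. Hence \eqref{eq:excess} holds with $\bP$ in place of $\bX$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:admissible}]
By Theorem~\ref{thm:valid} and Lemma~\ref{lem:saturated}, it suffices to show that every cell $Q$ is saturated for $\gBH_\alpha$. Let $S$ be the rejection set on $Q$, and let $r=|S|$. The case $r=K$ holds by definition. If $r=0$, take $N=\cK$ and independent uniform p-values, and use the equality in Theorem~\ref{thm:valid}.

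Now let $1\le r<K$. The gate is open on $Q$, so there is $j\in S$ with $Q_j\subseteq(0,c_r]$. Put
$$A=S\setminus\{j\},\qquad C=\cK\setminus S,\qquad N=A\cup C.$$
Then $Q_i\subseteq(0,\tau_r]$ for $i\in A$, and $Q_i\subseteq(\tau_r,1]$ for $i\in C$.

Step 1: We construct $\bX$. Partition $(0,1]$ into the interval $(0,\tau_r]$ and the bins to its right. Draw a member $I$ of this partition with probability equal to its length.
\begin{enumerate}[(a)]
\item Given $I$, let $(X_i)_{i\in A}$ be iid uniform on $I$.
\item Independently, let $(X_i)_{i\in C}$ be iid uniform on $(0,1]$.
\item Given all these variables, let $X_j$ be uniform on $Q_j$ if $\min_{i\in C}X_i>\tau_r$, and uniform on $(0,c_1]$ otherwise.
\end{enumerate}
The law of $\bX$ is a mixture of uniform laws on cells, with positive weight on $Q$. Every null coordinate is uniform.

We check PRDS. For $i\in C$, realize $X_j$ as an increasing affine function of a further independent uniform variable. Since $(0,c_1]$ is the lowest bin, $\bX$ is then nondecreasing in $X_i$ when the other independent ingredients are held fixed. For $i\in A$, given $X_i=x$, the other coordinates in $A$ are iid uniform on the member of the partition containing $x$. Their law is stochastically nondecreasing in $x$, and the whole block $A$ is independent of the coordinates in $C\cup\{j\}$. Thus $(\bX,N)$ is a regular PRDS configuration.

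Step 2: Let $\bX^0=\bX^{\{j\}\to0}$ and $k=r(\bX^0)$. We show that
\begin{equation}\label{eq:noloss}
\psi_N(|\gBH_\alpha(\bX)|)=\FDP_N(B(\bX^0)).
\end{equation}
As $j\in B(\bX^0)$, the right-hand side is $1-1/k$. If $k=1$, then $|\gBH_\alpha(\bX)|\le1$, and both sides are zero.

Suppose that $k\ge2$, so that some null coordinate is at most $\tau_k$. We claim that $X_j\le c_k$.
\begin{itemize}
\item If $\min_{i\in C}X_i\le\tau_r$, then $X_j\le c_1\le c_k$.
\item If $\min_{i\in C}X_i>\tau_r$ and $I=(0,\tau_r]$, then the $r$ coordinates of $\bX^0$ in $S$ are at most $\tau_r$. Hence $k\ge r$, and $X_j\le c_r\le c_k$.
\item In the remaining case, every null coordinate exceeds $\tau_r$. Hence $k>r$, and again $X_j\le c_r\le c_k$.
\end{itemize}
Since $c_k\le\tau_k$, property \eqref{eq:loo} gives $B(\bX)=B(\bX^0)$, and $X_j$ opens the gate. So $|\gBH_\alpha(\bX)|=k$, which proves \eqref{eq:noloss}.

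Step 3: We show that $\E[\ind\{i\in B(\bX^0)\}/k]=a$ for every $i\in N$. For $i\in C$, the variable $X_i$ is uniform and independent of the other coordinates of $\bX^0$. The claim follows from \eqref{eq:bh-evalue}.

For $i\in A$, let $k^*=r(\bX^{S\to0})$. This count depends only on $(X_l)_{l\in C}$, and $r\le k^*\le K$. The point $\tau_{k^*}\in[\tau_r,1]$ is an endpoint of the partition in Step 1. Given $k^*$, we therefore have $I\subseteq(0,\tau_{k^*}]$ with probability $\tau_{k^*}$. On that event, \eqref{eq:loo} gives $A\subseteq B(\bX^0)$ and $k=k^*$. Otherwise $X_i>\tau_{k^*}\ge\tau_k$, and $i\notin B(\bX^0)$. The conditional expectation is thus $\tau_{k^*}/k^*=a$.

Summing over $N$ and using \eqref{eq:noloss}, we obtain $\E[\psi_N(|\gBH_\alpha(\bX)|)]=(K-1)a=\alpha$. Also $\psi_N(r+1)>\psi_N(r)$, because $r\ge1$. Hence $Q$ is saturated.
\end{proof}

\begin{remark}
The improvements of BH discussed in the introduction use the gap between $\pi_0\alpha$ and $\alpha$. By Theorem~\ref{thm:valid}, the FDR of gated BH never exceeds $\pi_0\alpha K/(K-1)$, so almost the same gap remains when there are many false nulls. Theorem~\ref{thm:admissible} shows that none of it can be turned into a uniform improvement. Admissibility under PRDS therefore does not require adaptation to $\pi_0$.
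\end{remark}

\subsection{Minimally adaptive BH is not admissible for three or more hypotheses}

The procedure of \citet{SG17} is defined by $\MABH_\alpha(\bp)=B(\bp)$ if $\BH_\alpha(\bp)\ne\varnothing$, and $\MABH_\alpha(\bp)=\varnothing$ otherwise. It is monotone, belongs to $\PP_\alpha$, and dominates $\BH_\alpha$. \citet[Proposition 15]{Goe26} showed that no method in his BH-like family improves it uniformly. One might therefore expect it to be admissible, which would make our change of gate unnecessary.

\begin{proposition}\label{prop:mabh}
Let $K\ge2$ and $0<\alpha<1-1/K$.
\begin{enumerate}[(i)]
\item $\MABH_\alpha$ is admissible if and only if $K=2$.
\item If $K\ge3$, no procedure $\fD$ with $\BH_\alpha\subseteq\fD\subseteq\BH_\beta$ is admissible, and no monotone procedure dominating $\MABH_\alpha$ is admissible.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $M=\MABH_\alpha$.

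Step 1: We identify saturated cells. Independent uniform p-values give $\p(\BH_\alpha(\bP)\ne\varnothing)=\alpha$ \citep{S86}. Hence every cell on which $\BH_\alpha$ is empty is saturated for both $\BH_\alpha$ and $M$.

A cell with $Q_j=(0,\alpha/K]$ for some $j$ is also saturated for $M$. To see this, take $N=\cK\setminus\{j\}$ and independent coordinates, with $X_j$ uniform on $Q_j$ and the others uniform on $(0,1]$. Then $j\in M(\bX)=B(\bX)$, and \eqref{eq:bh-evalue} gives $\E[\psi_N(|M(\bX)|)]=\alpha$.

For $K=2$, the procedure $M$ rejects both hypotheses on every remaining cell. It is therefore admissible by Lemma~\ref{lem:saturated}.

Step 2: For $K\ge3$, we improve $M$. Put $t=\alpha(K-1)/K$ and $s=\min\{1,K\alpha\}>\beta$. At $\bp^*=(t,\dots,t,s)$, we have $M(\bp^*)=\{1,\dots,K-1\}$. Let $M'$ agree with $M$ except that $M'(\bp^*)=\cK$. We show that $M'\in\PP_\alpha$.

We use the following inequality of \citet{BR08}; see also \citet[Theorem 5]{Goe26}. In a PRDS configuration, for $i\in N$ and a measurable nonincreasing function $T\ge0$,
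$$\E\left[\frac{\ind\{P_i\le T(\bP)\}}{T(\bP)}\right]\le1,$$
with $0/0=0$. For $N=\varnothing$ or $N=\cK$, the procedures $M$ and $M'$ have the same FDR. For $1\le n=|N|\le K-1$, it suffices to find such a $T$ with
\begin{equation}\label{eq:cert}
\FDP_N(M'(\bp))\le\frac\alpha n\sum_{i\in N}\frac{\ind\{p_i\le T(\bp)\}}{T(\bp)}\qquad\text{for all }\bp.
\end{equation}

\textbf{Case 1}: $N=\{K\}$. Set $T(\bp)=K\alpha$ if $\bp\le\bp^*$, and $T(\bp)=\alpha|M(\bp)|$ otherwise. This function is nonincreasing. If $\bp\le\bp^*$, then $M'$ rejects the first $K-1$ hypotheses. The left-hand side of \eqref{eq:cert} is then at most $1/K$, and the right-hand side equals $1/K$. At any other input, $K\in M(\bp)$ implies $p_K\le a|M(\bp)|\le T(\bp)$, which gives \eqref{eq:cert}.

\textbf{Case 2}: $N\ne\{K\}$. Let $\Lambda=\{(t,\dots,t,x):s\le x\le1\}$. Set $T=t$ on $\Lambda$, and $T=a|M|$ elsewhere. On $\Lambda$ we have $a|M|=\alpha>t$. If $\bp\ge\bp^*$ and $\bp\notin\Lambda$, then $\BH_\alpha(\bp)=\varnothing$ and $T(\bp)=0$. These two facts show that $T$ is nonincreasing.

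Outside $\Lambda$, inequality \eqref{eq:cert} follows from $\alpha/n\ge a$. On $\Lambda$, its right-hand side is $K|N\setminus\{K\}|/\{n(K-1)\}$, which exceeds $1$ if $K\notin N$. If $K\in N$, then $n\ge2$, and the left-hand side is at most $n/K$. In this case \eqref{eq:cert} follows from
$$K^2(n-1)-n^2(K-1)=(K-n)(Kn-K-n)\ge0,$$
an inequality that \citet{SW26} also use to enlarge a rejection set to $\cK$. Thus $M'\in\PP_\alpha$, and (i) is proved.

Step 3: We prove (ii). Let $\fD\in\PP_\alpha$ dominate $\BH_\alpha$. By Step 1 and Lemma~\ref{lem:saturated}, $\fD$ is empty wherever $\BH_\alpha$ is. If also $\fD\subseteq\BH_\beta$, then $\fD\subseteq M$, so $M'$ strictly improves $\fD$.

Suppose instead that $\fD$ is monotone and dominates $M$. Take $\bp$ with $\BH_\alpha(\bp)\ne\varnothing$, and obtain $\bp'$ by replacing a smallest coordinate with $\min\{p_{(1)},\alpha/K\}$. By Step 1 and \eqref{eq:loo},
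$$\fD(\bp)\subseteq\fD(\bp')=M(\bp')=B(\bp')=B(\bp)=M(\bp).$$
Hence $\fD=M$, which is not admissible.
\end{proof}

Consequently, for $K\ge3$ and $\alpha<1-1/K$, an admissible procedure that never rejects more than $\BH_\beta$ must give up discoveries of $\BH_\alpha$ at some inputs. The next section measures this loss for gated BH.

\section{Power comparison with BH}\label{sec:power}

In a \emph{two-groups model}, each hypothesis is independently null with probability $\pi_0\in(0,1)$. Given these labels, the p-values are independent. They are uniform under the null and have a density $g$ under the alternative.

\begin{theorem}\label{thm:power}
Let $K\ge2$ and $0<\alpha\le1-1/K$, and let $P_1,\dots,P_K$ be independent with distribution functions $F_1,\dots,F_K$.
\begin{enumerate}[(i)]
\item If each $F_i$ is concave on $[0,\beta]$, then
$$\p\bigl(\gBH_\alpha(\bP)=\BH_\beta(\bP)\supseteq\BH_\alpha(\bP)\bigr)\ge1-\frac1K,$$
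and $\p(i\in\gBH_\alpha(\bP))\ge(1-1/K)\,\p(i\in\BH_\alpha(\bP))$ for every $i\in\cK$.
\item If the p-values have a common density that is positive, nonincreasing and log-convex on $(0,\beta)$, then $\E|\gBH_\alpha(\bP)|\ge\E|\BH_\alpha(\bP)|$.
\item Fix $\alpha$ and a two-groups model in which $g$ is positive and nonincreasing on $(0,1)$ and $\pi_0+(1-\pi_0)g(0+)>1/\alpha$. For all sufficiently large $K$, the expected number of true discoveries of $\gBH_\alpha$ is strictly larger than that of $\BH_\alpha$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $S\ne\varnothing$ with $\p(B(\bP)=S)>0$. Put $r=|S|$ and $\theta=K^{-1/r}$, and write $\p_S$ for probability conditional on $B(\bP)=S$. By \eqref{eq:loo}, the conditioning event is the intersection of $\{\max_{i\in S}P_i\le\tau_r\}$ with an event involving only the coordinates outside $S$. Under $\p_S$, the variables $U_i=P_i/\tau_r$, $i\in S$, are therefore independent, with distribution functions $F_i(\tau_r\,\cdot)/F_i(\tau_r)$. Hence
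\begin{equation}\label{eq:closed}
\p_S(\gBH_\alpha(\bP)=\varnothing)=\prod_{i\in S}\p_S(U_i>1-\theta).
\end{equation}

(i) By concavity, each factor in \eqref{eq:closed} is at most $\theta$, so the product is at most $1/K$. Both assertions follow by summing over $S$ and using $\BH_\alpha\subseteq B$.

(ii) The common density $h$ of the $U_i$ is nonincreasing and log-convex on $(0,1)$. Define $\phi(x)=\log\p_S(U_i>1-e^{-x})$ for $x\ge0$. With $u=1-e^{-x}$ and $x>0$,
$$
-\frac1{\phi'(x)}=\int_0^1\frac{h(u+t(1-u))}{h(u)}\,\mathrm dt.
$$
The logarithm of the integrand is $\int_0^{t(1-u)}(\log h)'(u+v)\,\mathrm dv$. This is nondecreasing in $u$, because $(\log h)'$ is nonpositive and nondecreasing. Thus $\phi$ is convex. Since $\phi(0)=0$, we have $r\phi(x)\le\phi(rx)$. Taking $x=(\log K)/r$ in \eqref{eq:closed} gives, for $i\in S$,
$$
\p_S(i\notin\gBH_\alpha(\bP))\le\p_S(U_i>1-1/K)=\p_S(P_i>\alpha r/K).
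$$
On the conditioning event, $\BH_\alpha$ makes at most $r$ rejections, so the last probability is at most $\p_S(i\notin\BH_\alpha(\bP))$. Neither procedure rejects outside $B(\bP)$. Summing over $i$ and $S$ proves the claim.

(iii) We compare both procedures with $B$. Let $F$ be the marginal distribution function. Choose $\delta>0$ and $\varepsilon\in(0,1)$ such that $F(t)\ge(1+\delta)t/\alpha$ for $t\le\alpha\varepsilon$, and put $k=\lceil\varepsilon K\rceil$. As $\alpha\varepsilon\le\tau_k$, Hoeffding's inequality shows that $\p(r(\bP)<k)$ is exponentially small in $K$. Also $c_k=(1+o(1))\alpha(\log K)/K$. Therefore
$$
\p(\gBH_\alpha(\bP)\ne B(\bP))\le\p(r(\bP)<k)+(1-F(c_k))^K\le K^{-1-\delta+o(1)}.
$$
The expected number of discoveries removed by the gate thus tends to zero.

On the other hand, \eqref{eq:loo} shows that $i\in B(\bP)\setminus\BH_\alpha(\bP)$ whenever $P_i\in(\alpha r_i/K,\,ar_i]$. This interval has length $\alpha r_i/\{K(K-1)\}$. For large $K$, it lies below $t_*=(1+\alpha)/2$. The count $r_i\ge r(\bP)$ is independent of $P_i$ and of its label. The expected number of true discoveries in $B(\bP)\setminus\BH_\alpha(\bP)$ is then at least
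$$(1-\pi_0)\,g(t_*)\,\alpha\,\frac{\E[r(\bP)]}{K-1},$$
whose lower limit is at least $(1-\pi_0)g(t_*)\alpha\varepsilon>0$.
\end{proof}

\begin{example}
Let $z(t)=\Phi^{-1}(1-t)$, where $\Phi$ is the standard normal distribution function. The function $z$ is decreasing, and it is convex on $(0,1/2]$. For an observation from $\mathcal N(\mu,1)$, the one-sided and two-sided p-values have densities
$$e^{\mu z(t)-\mu^2/2}\qquad\text{and}\qquad e^{-\mu^2/2}\cosh(\mu z(t/2)).$$
For $\mu\ge0$, the first is nonincreasing and is log-convex on $(0,1/2]$. The second has both properties on $(0,1]$ for every $\mu$. Mixtures preserve both properties.

Part (i) therefore covers independent Gaussian tests with arbitrary means, which must be nonnegative in the one-sided case. Part (ii) covers iid means drawn from any such distribution, provided $\beta\le1/2$ in the one-sided case. Part (iii) covers every fixed positive shift, since then $g(0+)=\infty$.
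\end{example}

\section{Conclusion}

For every $K\ge2$ and $0<\alpha\le1-1/K$, raising the level of BH by the factor $K/(K-1)$ and adding one check on the smallest p-value gives a procedure that is valid and admissible under PRDS. This carries the admissibility results of \citet{SW26} to the setting in which BH is usually justified. For independent p-values with concave distribution functions, the check changes the outcome with probability at most $1/K$.

The result has limits. Gated BH rejects nothing when all p-values exceed $\alpha(\log K)/(K-1)$. It can therefore be much weaker than BH for coarse discrete p-values or strongly dependent ones, which Theorem~\ref{thm:power} does not cover. Admissibility does not mean that it is the most powerful choice in a particular model, and we do not claim admissibility against procedures that are valid only under independence. We have not obtained a complete class under PRDS, nor, for $K\ge3$, a closed-form admissible procedure that contains BH at every input. For $\alpha<1-1/K$, Proposition~\ref{prop:mabh} shows that such a procedure must sometimes reject a hypothesis that BH at level $\alpha K/(K-1)$ does not.

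\end{document}
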